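# When to Learn about the Best Alternative: A Sharp Condition for General Time Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker learns gradually about $n\ge 2$ alternatives before adopting one or taking an outside option. The alternatives are independently good or bad. They share the same two payoffs and the same Brownian signal technology, and their priors are arbitrary. We show that always learning about the currently best alternative is optimal for all priors, discount functions, time costs and deadlines if and only if the outside option is at least the arithmetic mean of the two payoffs. Under pure discounting with positive payoffs, the exact threshold is the geometric mean. When the outside option is at least the arithmetic mean, this rule, suitably stopped, matches the expected payoff of any other strategy and decides stochastically no later. With no condition on the outside option, it can match any strategy's probabilities of a correct and of a mistaken adoption by every date, conditional on every number of good alternatives. This identifies the optimal allocation of attention for exchangeably correlated alternatives in two settings: a pure deadline, and discounted investment in which bad projects yield no profit.

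Keywords: *Information; Bayesian Learning; Search Theory; Dynamic Allocation; Optimal Stopping; Time Preferences*

JEL Classification: C61, D83

## 1. Introduction

Anyone who investigates several options before choosing must decide where to look and for how long. The two decisions interact, because the value of looking at one option depends on whether the search is about to end.

Take a firm with a vacancy and several candidates. Each interview reveals a little. The vacancy may be cheap for a month and expensive afterwards, and the position may expire at the end of the year. One would like to know whether the firm can decide whom to interview next without working out all of these pressures.

Ke and Villas-Boas (2019), henceforth KV, study two alternatives with binary payoffs and Brownian signals. (Result numbers refer to their June 2017 version.) With a constant flow cost, they show that the decision maker learns about the better alternative if the outside option is high, but sometimes about the worse one if it is low. With exponential discounting instead, their Theorem 6 states that the better alternative is always the one to learn about. They treat three alternatives numerically. These findings leave open how attention depends on time preferences, and what survives with more alternatives.

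We keep their homogeneous payoffs and signals, and allow any number of independent alternatives, any priors, and any continuous discount function and cumulative cost, with or without a deadline. Call the rule that always learns about the alternative with the highest belief *following the leader*. Let $\underline\pi$ and $\overline\pi$ be the two payoffs, and $\pi_0$ the outside option. Theorem 1 gives the exact condition under which following the leader is optimal for all priors and all time preferences in a class.

| Class of time preferences | Necessary and sufficient condition |
|---|---|
| All | $\pi_0\ge(\underline\pi+\overline\pi)/2$ |
| Pure discounting, $\underline\pi>0$ | $\pi_0\ge\sqrt{\underline\pi\,\overline\pi}$ |
| Pure discounting, $\underline\pi\le0$ | none |

When the condition holds, time preferences matter only for when to stop. When it fails, following the leader is already suboptimal, at some prior, for a stationary preference. In particular, KV's Theorem 6 needs a restriction on payoffs.

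We also compare strategies without reference to any time preference, in the manner of Wald and Wolfowitz (1948). If the outside option is at least the arithmetic mean, following the leader can choose as well as any strategy while finishing stochastically no later (Theorem 2). For any outside option, it can adopt a good alternative by each date at least as often, and a bad one at most as often, whatever the number of good alternatives (Theorem 3). The latter comparison also applies to exchangeably correlated alternatives.

The intuition builds on KV's comparison of two ways to end a search: bad news about a rival, and good news about the leader. If exactly one of the two is good, these events are equally likely. Learning about the rival therefore helps only by ending the search sooner when both are bad. But that is a state in which continuing can avert a mistake. Our main inequality shows that, with a good enough outside option, the saving never outweighs the losses, however costs are spread over time.

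The problem is a stoppable bandit (Glazebrook 1979). The index rules of Gittins (1979) and Weitzman (1979) do not solve it, because an alternative can be adopted without being fully inspected (see Doval 2018). Index theory also relies on geometric discounting (Berry and Fristedt 1985). Austen-Smith and Martinelli (2018) compare learning about the best and second-best alternatives under short deadlines. Fudenberg et al. (2018) and Liang et al. (2022) find attention rules that are optimal regardless of the stopping problem. Their priors are Gaussian and their rules are deterministic, whereas the rule here responds to every signal.

Following the leader also has a long history in the search for a single hidden target (Posner and Rumsey 1966). Castañón (1995) proves its optimality for a fixed horizon and symmetric signals, and arXiv:2612.07553 studies the fixed-horizon Brownian problem. Ernst et al. (2020) and arXiv:2612.45534 study expected search time. With infinitely many ex ante identical alternatives and linear costs, see Bayraktar and Kravitz (2014) and Katehakis et al. (2026). Our proofs borrow the standard device of exchanging two consecutive signals. The new difficulty is that the decision maker may stop between them, at a cost that varies arbitrarily with the date.

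Section 2 sets up the problem and Section 3 derives the threshold. Section 4 gives the dominance results, Section 5 two extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2. Optimal Learning Problem

A decision maker (DM) faces $n\ge2$ alternatives. Alternative $i$ is either good ($\theta_i=1$, payoff $\pi_i=\overline\pi$) or bad ($\theta_i=0$, payoff $\pi_i=\underline\pi$). The outside option pays $\pi_0$. We assume $\overline\pi>\max\{\underline\pi,\pi_0,0\}$, and write $\Delta\pi=\overline\pi-\underline\pi$ and $x_0=(\pi_0-\underline\pi)/\Delta\pi$. Types are independent, with prior beliefs $x_i=\Pr(\theta_i=1)\in(0,1)$ and log-odds $y_i=\ln[x_i/(1-x_i)]$.

Signals are as in KV, with time scaled so that the signal-to-noise ratio is one. After $s$ units of learning about alternative $i$, its log-odds are

$$Y_i(s)=y_i+(\theta_i-\tfrac12)s+W_i(s), \tag{1}$$

where the $W_i$ are independent standard Brownian motions. For $\mathbf s\in\mathbb R_+^n$, let $\mathscr F_{\mathbf s}$ be generated by the paths $Y_i$ on $[0,s_i]$, completed and made right-continuous.

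An *allocation policy* is a continuous, nondecreasing process $\mathbf T(t)\in\mathbb R^n_+$ with $\sum_iT_i(t)=t$ and $\{\mathbf T(t)\le\mathbf s\}\in\mathscr F_{\mathbf s}$. An event is known at time $t$ if its intersection with $\{\mathbf T(t)\le\mathbf s\}$ lies in $\mathscr F_{\mathbf s}$ for all $\mathbf s$. The belief $x_i(t)$ has log-odds $Y_i(T_i(t))$. A *strategy* adds a finite stopping time $\tau$ and a choice $d\in\{0,\dots,n\}$ made at $\tau$. The DM may use independent randomization.

A *time preference* consists of:

- a continuous nonincreasing discount function $\rho>0$ with $\rho(0)=1$;
- a continuous nondecreasing cumulative cost $C$ with $C(0)=0$;
- a deadline $D\in(0,\infty]$.

The DM solves

$$\sup_{\mathbf T,\ \tau\le D,\ d}\ \mathrm E\big[\rho(\tau)\pi_d-C(\tau)\big]. \tag{2}$$

For $0\le\kappa<\infty$, let $\mathscr P_\kappa$ be the class of time preferences with

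$$C(t)-C(s)\le\kappa\,[\rho(s)-\rho(t)]\quad\text{for all } s\le t, \tag{3}$$

and let $\mathscr P_\infty$ contain all time preferences. Thus $\mathscr P_0$ is pure discounting, and a flow cost $c$ discounted at rate $r$ lies in $\mathscr P_{c/r}$.

A *leader* is an alternative with the highest current belief. The following fact goes back to Mandelbaum (1987). We include a proof because we use its approximation scheme later.

**Lemma 1.** *There is an almost surely unique allocation policy $\mathbf T^*$ such that each $T_i^*$ is constant near every time at which $i$ is not a leader.*

We say that *following the leader is optimal* if fixing $\mathbf T=\mathbf T^*$ does not lower the supremum in (2). What then remains is an ordinary stopping problem for a belief process that does not depend on preferences.

## 3. Optimal Learning Strategy

Fix $\kappa$, and define

$$\omega=\frac{(\underline\pi+\kappa)^+}{\overline\pi+\kappa},\qquad\text{with }\omega=1\text{ if }\kappa=\infty .$$

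We first solve the allocation problem with binary signals, then pass to Brownian signals, and finally show that the resulting condition is necessary.

### Binary Signals

Fix $h>0$. At each date $m<M$ the DM may stop or buy one signal about one alternative. At date $M$ she must stop. A signal matches the type with probability $p=e^h/(1+e^h)$, so it moves the log-odds by $\pm h$.

The state is $\mathbf y\in(h\mathbb Z)^n$. Let $\mathbf e_i$ be $h$ times the $i$th unit vector, and let $E_iF(\mathbf y)$ be the expected value of $F$ after one signal about $i$. The operators $E_i$ commute.

Stopping at date $m$ yields $\rho_m\pi_d-C_m$, where $\rho_m=\rho(t_m)$, $C_m=C(t_m)$ and $t_m=\min\{mh^2,D\}$. Measure payoffs in current value, and rescale $\underline\pi$ to 0 and $\overline\pi$ to 1. With $g=\max\{x_0,x_1,\dots,x_n\}$, the value functions satisfy

$$V_M=g,\qquad V_m=\max\Big\{g,\ \Gamma_m\big(\max_kE_kV_{m+1}\big)\Big\},\qquad \Gamma_m(v)=v-\alpha_m(1-v)-\beta_mv. \tag{4}$$

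Here

$$\alpha_m=\frac{(\rho_m-\rho_{m+1})\underline\pi+C_{m+1}-C_m}{\rho_m\Delta\pi}$$

is the loss from delaying a bad outcome. The loss $\beta_m$ from delaying a good outcome is the same expression with $\overline\pi$ in place of $\underline\pi$ in the numerator. The slope of $\Gamma_m$ is $\delta_m=\rho_{m+1}/\rho_m$. For preferences in $\mathscr P_\kappa$,

$$\delta_m>0,\qquad\beta_m\ge0,\qquad\alpha_m\le\omega\beta_m. \tag{5}$$

Suppose that alternative 1 leads. Suppose also that the DM learns about a rival $j$, adopts 1 after bad news, and follows some plan after good news. She could instead learn about 1, adopt it after good news, and follow the same plan after bad news. This change makes the plan more likely to be used when both alternatives are bad, and less likely when both are good. The next lemma shows that the net effect is favorable under the condition

$$\omega=0,\qquad\text{or}\qquad x_0\ge\xi\equiv\frac{\phi}{1+\phi},\ \text{ where }\phi=\sqrt{\omega e^h}. \tag{6}$$

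**Lemma 2.** *Assume (5) and (6). Consider a plan, starting at any date and state, that is optimal after every history and learns only about leaders. Let $\Pi$ be its realized payoff in the units of (4). Then for all $i\ne j$,*

$$\mathrm E[\Pi;\ \theta_i=\theta_j=0]+e^{-h}\,\mathrm E[1-\Pi;\ \theta_i=\theta_j=1]\ge0. \tag{7}$$

The first term need not be nonnegative, since the DM may incur large costs when both alternatives are bad. The proof controls these costs by using the fact that she could have taken the outside option at any moment.

**Proposition 1.** *Assume (5) and (6). With binary signals, whenever it is optimal to learn, it is optimal to learn about a leader.*

### Brownian Signals

A Brownian path observed each time it has moved by $\pm h$ is a sequence of binary signals. This gives the following transfer principle.

**Lemma 3.** *Let $D<\infty$, and let the utility $u(t,d,\theta)$ be continuous in $t\in[0,D]$. Suppose that for all small $h$, all $M$ and all initial states, the binary problem with utility $u(t_m,d,\theta)$ has an optimal plan that learns only about leaders. Then following the leader is optimal for $u$ with Brownian signals, from every prior.*

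### Low-Value Outside Option

For $\omega>0$, the cutoff $\xi$ tends to $x^*=\sqrt\omega/(1+\sqrt\omega)$ as $h\to0$. This limit cannot be lowered.

**Lemma 4.** *Suppose $\omega>0$ and $x_0<x^*$. For every $n\ge2$, following the leader is strictly suboptimal at some prior for a stationary preference in $\mathscr P_\kappa$. One may take $D=\infty$, with $\rho=e^{-rt}$ and $C=\kappa(1-e^{-rt})$ for some $r>0$ if $\kappa<\infty$, and with $\rho=1$ and $C=ct$ for some $c>0$ if $\kappa=\infty$.*

The belief $x^*$ maximizes the ratio of belief volatility, $x(1-x)$, to the cost of delay, which is proportional to $\omega(1-x)+x$. Below $x^*$, an impatient DM demands a larger lead in log-odds as both beliefs rise. The proof shows that this is incompatible with always learning about the leader.

Expressing $x^*$ in payoff units gives the main result.

**Theorem 1.** *Fix $n\ge2$ and $\kappa\in[0,\infty]$. In the model of Section 2, following the leader is optimal for every prior and every time preference in $\mathscr P_\kappa$ if and only if $\pi_0\ge\pi^*(\kappa)$, where*

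$$\pi^*(\kappa)=\begin{cases}-\infty,&\underline\pi+\kappa\le0,\\[2pt] \sqrt{(\underline\pi+\kappa)(\overline\pi+\kappa)}-\kappa,&0<\underline\pi+\kappa<\infty,\\[2pt] (\underline\pi+\overline\pi)/2,&\kappa=\infty.\end{cases}$$

KV's Corollary 1 gives the arithmetic mean as a sufficient condition for two alternatives and a linear cost. Theorem 1 shows that it suffices for any number of alternatives and any time preference, and that it is the best possible constant.

Setting $\kappa=0$ settles the comparison with discounting. If $\underline\pi\le0$, as in KV's numerical example, the allocation rule in their Theorem 6 is optimal for every $n$ and every discount function. If $\underline\pi>0$ and $\pi_0<\sqrt{\underline\pi\,\overline\pi}$, it fails at some discount rate. Thus discounting can also make it optimal to learn about an inferior alternative, provided that delaying a bad outcome is costly.

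## 4. Decision Time and Probability of Being Correct

Because one allocation policy serves all time preferences, strategies can be compared without specifying one. The stopping times in this section may be randomized.

**Theorem 2.** *Suppose $\pi_0\ge(\underline\pi+\overline\pi)/2$. For every prior and every strategy $(\mathbf T,\tau,d)$, there is a strategy $(\mathbf T^*,\tau^*,d^*)$ with*

$$\mathrm E[\pi_{d^*}]\ge\mathrm E[\pi_d]\qquad\text{and}\qquad\Pr(\tau^*\le t)\ge\Pr(\tau\le t)\ \text{ for all }t.$$

*If $\pi_0<(\underline\pi+\overline\pi)/2$, this fails for some prior and strategy.*

A different comparison holds for every outside option. Let $N=\sum_i\theta_i$ be the number of good alternatives. For a given strategy, let $G_k(t)$ be the probability that a good alternative has been adopted by time $t$, conditional on $N=k$. Define $B_k(t)$ in the same way for a bad alternative.

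**Theorem 3.** *For every prior and every strategy, there is a stopping time $\tau^*\in[0,\infty]$ with the following property. Following the leader and adopting it at $\tau^*$, or adopting nothing if $\tau^*=\infty$, gives*

$$G_k^*(t)\ge G_k(t)\quad\text{and}\quad B_k^*(t)\le B_k(t)\qquad\text{for all }t\ge0\text{ and }k=0,\dots,n.$$

Learning about an inferior alternative is therefore never needed to find a good one sooner or to make fewer mistakes. Its possible benefit lies in what Theorem 3 does not reward: reaching a mistaken adoption, or the outside option, more quickly.

Since the same $\tau^*$ works for all $k$, the distribution of $N$ can be changed freely. Consider priors of the form

$$\Pr(\theta)\propto w(N)\exp\Big(\sum_iy_i\theta_i\Big),\qquad w\ge0. \tag{8}$$

With $\mathbf y=0$ these are all the exchangeable priors. They include markets in which the share of good alternatives is unknown. Under (8), the scores $Y_i(T_i(t))$ still rank the beliefs, and we define $\mathbf T^*$ by these scores.

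**Corollary 1.** *Under any prior (8), following the leader is optimal in each of these cases:*

*(a) $C=0$ and $\underline\pi\le\pi_0=0$, with any discount function and deadline;*

*(b) $\rho=1$, $C=0$ and $D<\infty$, with any outside option.*

## 5. Extensions

Both extensions are stated for the binary signals of Section 3.

### 5.1. Learning Intensity

As in Moscarini and Smith (2001), the DM may be able to pay more to obtain the next signal sooner. We model this by letting her choose $\Gamma_m$ in (4), before each signal, from a finite menu that may depend on $m$.

**Proposition 2.** *If every element of every menu satisfies (5), and (6) holds, then it remains optimal to learn only about leaders.*

### 5.2. Adopting Several Alternatives

Suppose the DM receives $M$ free signals and must then adopt exactly $k<n$ alternatives. Attention should now go to the marginal alternative. A rule of this kind for perfectly revealing inspections appears in arXiv:2612.48209.

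**Proposition 3.** *Always learn about an alternative with the $k$th highest belief, and finally adopt the top $k$. For every $M$, and conditional on every value of $N$, this maximizes the number of good alternatives adopted in the sense of first-order stochastic dominance.*

## 6. Conclusion

With homogeneous, independent binary alternatives, one comparison between the outside option and a mean of the two payoffs determines whether following the leader is optimal for all priors and a whole class of time preferences. The threshold does not depend on the number of alternatives. We have not characterized the optimal allocation below the threshold, nor treated alternatives with different payoffs or signal precisions. The stopping rule depends on the time preference and must still be computed in each application.

## APPENDIX

### Proof of Lemma 1

*Uniqueness.* Let $\mu_i(s)=\min_{[0,s]}Y_i$, and let $\mathbf T$ be any path of allocations with the stated property. Suppose $T_i(t)>0$. For each $s\in(0,T_i(t)]$, alternative $i$ leads at the first time that $T_i$ reaches $s$. Hence

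$$\mu_i(T_i(t))\ge\mu_j(T_j(t))\quad\text{for all }j.$$

If two such paths differ at $t$, there are $i,j$ with $T_i(t)>T_i'(t)$ and $T_j'(t)>T_j(t)$. Then

$$\mu_i(T_i)\ge\mu_j(T_j)\ge\mu_j(T'_j)\ge\mu_i(T'_i)\ge\mu_i(T_i).$$

So $\mu_i$ and $\mu_j$ are flat on nondegenerate intervals at a common level. This has probability zero. Indeed, given $\theta$ they are independent, $\mu_i$ has countably many flat levels, and a fixed level is almost surely not a flat level of $\mu_j$.

*Existence.* Cut $Y_i$ each time it has moved by $\pm h$ since the previous cut, and call the pieces *blocks*. A *block policy* $\mathbf T^h$ learns one whole block at a time, and always starts a block on an alternative whose log-odds are within $h$ of the highest.

Take block policies along a sequence $h\to0$. They are 1-Lipschitz, and never learn about an alternative more than $2h$ behind. So every locally uniform limit point has the property in the lemma. By uniqueness, $\mathbf T^h\to\mathbf T^*$ locally uniformly, almost surely.

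It remains to check measurability. Let $I^h$ be indicators of events known at time $t$ under $\mathbf T^h$, converging weakly in $L^2$ to $q$. We claim that

$$q\,\mathbf 1\{\mathbf T^*(t)\le\mathbf s\}\ \text{ is }\mathscr F_{\mathbf s}\text{-measurable for every }\mathbf s. \tag{i}$$

If no $s_i$ is an atom of $T_i^*(t)$, this variable is the weak limit of the $\mathscr F_{\mathbf s}$-measurable variables $I^h\mathbf 1\{\mathbf T^h(t)\le\mathbf s\}$. Right-continuity extends the claim to all $\mathbf s$. Taking $I^h=1$ shows that $\mathbf T^*$ is an allocation policy. ∎

### Proof of Lemma 2

If $\omega=0$, then $\alpha_m\le0\le\beta_m$, so each $\Gamma_m$ maps $[0,1]$ into itself. An optimal plan takes the outside option only if $x_0>0$. Hence $\Pi\in[0,1]$, which gives (7).

Now let $\omega>0$. At any node of the plan, let $V$ be the value, and let $A$ and $B$ be the two expectations in (7) for the continuation plan. Write

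$$\hat x=\max\{x_i,x_j\},\qquad \check x=\min\{x_i,x_j\},\qquad \eta=(1-\check x/\xi)^+.$$

Optimality gives $V\ge\hat x$ and $V\ge x_0\ge\xi$ at every node. We prove by backward induction the stronger inequality

$$\Phi\equiv A+e^{-h}B-\eta\,(V-\hat x)\ge0. \tag{ii}$$

*The plan stops.* If it adopts $i$ or $j$, then $A=B=0$ and $V=\hat x$. Otherwise its payoff is independent of $(\theta_i,\theta_j)$ and has mean $V\in[\hat x,1]$. Then $B\ge0$, and

$$A=(1-\check x)(1-\hat x)V\ge\eta(V-\hat x).$$

*The plan learns about a leader $k$.* Let bars denote the expectations of next date's quantities. We first show that

$$\overline{\eta(V-\hat x)}\ \ge\ \eta\,(\overline V-\hat x). \tag{iii}$$

There are four cases.

1. If $k\notin\{i,j\}$, then $\eta$ and $\hat x$ do not move.
2. If $k\in\{i,j\}$ and $x_i\ne x_j$, then $k$ is the higher of the two, and remains weakly higher after one signal. So $\eta$ does not move, and $\hat x$ is a martingale over this step.
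3. If $k\in\{i,j\}$ and $x_i=x_j\ge\xi$, the right side of (iii) is zero and the left side is nonnegative.
4. If $k\in\{i,j\}$ and $x_i=x_j<\xi$, then $\check x$ cannot rise. Both before and after the signal,
$$\eta(V-\hat x)=\eta(V-\xi)+(\xi-x_i)(\xi-x_j)/\xi .$$
The last term is a martingale. In the first, $\eta$ cannot fall and $V-\xi\ge0$.

This proves (iii).

Next we account for the delay. Dropping the date subscript, (4) shows that the current values are

$$A=\delta\overline A-\alpha(1-\hat x)(1-\check x),\qquad B=\delta\overline B+\beta\hat x\check x,$$

$$V-\hat x=\delta(\overline V-\hat x)-\alpha(1-\hat x)-\beta\hat x.$$

By (iii) and the induction hypothesis,

$$\Phi\ \ge\ \beta\hat x\,(e^{-h}\check x+\eta)-\alpha(1-\hat x)(1-\check x-\eta). \tag{iv}$$

The definition of $\eta$ gives $0\le1-\check x-\eta\le\check x/\phi$. Since $\alpha\le\omega\beta=e^{-h}\phi^2\beta$, the subtracted term in (iv) is at most $\beta e^{-h}\phi\,\check x(1-\check x)$. The first term is at least $\beta e^{-h}\check x(\check x+e^h\eta)$. Finally, because $\phi\le e^h$,

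$$\phi(1-\check x)-\check x=\phi\,(1-\check x/\xi)\le e^h\eta .$$

So the right side of (iv) is nonnegative. ∎

### Proof of Proposition 1

Let $\mathscr S$ be the set of symmetric, nondecreasing functions $F$ such that

$$F(\mathbf y+\mathbf e_i)\ge F(\mathbf y+\mathbf e_j)\quad\text{whenever }y_i\ge y_j .$$

It contains $g$, and it is closed under maxima and nondecreasing transformations. We prove by backward induction that $V_m\in\mathscr S$ and that

$$E_iV_m(\mathbf y)\ge E_jV_m(\mathbf y)\quad\text{for every leader }i\text{ and every }j. \tag{v}$$

Assume both claims at all dates after $m$.

*Step 1: $V_m\in\mathscr S$.* This is clear for $m=M$. For $m<M$, it suffices to show that $F=\max_kE_kV_{m+1}$ lies in $\mathscr S$. It is symmetric. It is nondecreasing because $V_{m+1}$ is, and because good news is more likely at higher beliefs.

Let $y_i>y_j$, and choose a leader $k\ne j$ at $\mathbf y+\mathbf e_j$. At both points $\mathbf y\pm\mathbf e_k$, coordinate $i$ is at least coordinate $j$. Thus

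$$V_{m+1}(\mathbf y\pm\mathbf e_k+\mathbf e_i)\ge V_{m+1}(\mathbf y\pm\mathbf e_k+\mathbf e_j).$$

Good news about $k$ is at least as likely at $\mathbf y+\mathbf e_i$ as at $\mathbf y+\mathbf e_j$. Therefore

$$F(\mathbf y+\mathbf e_i)\ge E_kV_{m+1}(\mathbf y+\mathbf e_i)\ge E_kV_{m+1}(\mathbf y+\mathbf e_j)=F(\mathbf y+\mathbf e_j).$$

*Step 2: proof of (v).* Ties give equality by symmetry. So let 1 be a leader and let $y_j<y_1$. Alternative 1 still leads at $\mathbf y\pm\mathbf e_j$.

*Case 1: $V_m(\mathbf y-\mathbf e_j)>x_1$.* If $m=M$, then $E_jV_m=x_0\le E_1V_m$. If $m<M$, monotonicity shows that $V_m$ equals $\max\{x_0,\Gamma_m(F)\}$ at both points $\mathbf y\pm\mathbf e_j$. It is at least this large everywhere. So it suffices to show that, for every constant $a$,

$$E_1(F-a)^+(\mathbf y)\ge E_j(F-a)^+(\mathbf y). \tag{vi}$$

By (v) at date $m+1$, at the state $\mathbf y$ we have

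$$E_jF=E_jE_1V_{m+1}=E_1E_jV_{m+1}\le E_1F. \tag{vii}$$

If $F(\mathbf y-\mathbf e_j)\ge a$, then (vi) follows from (vii). Otherwise only good news contributes to the right side of (vi). Good news is more likely about 1 than about $j$, and $F(\mathbf y+\mathbf e_1)\ge F(\mathbf y+\mathbf e_j)$. So (vi) holds again.

*Case 2: $V_m(\mathbf y-\mathbf e_j)=x_1$.* By the induction hypothesis, there is a plan at date $m$ and state $\mathbf y+\mathbf e_j$ to which Lemma 2 applies. Regard it as a map from future signals to actions, and let $f(\theta)$ be its expected payoff given $\theta$. With $p_1=p$ and $p_0=1-p$,

$$E_jV_m(\mathbf y)=x_1+\mathrm E_{\mathbf y}\big[p_{\theta_j}(f-\theta_1)\big].$$

After a signal about 1, the DM can adopt 1 on good news and use this same plan on bad news. Hence

$$E_1V_m(\mathbf y)\ge x_1+\mathrm E_{\mathbf y}\big[p_{1-\theta_1}(f-\theta_1)\big].$$

Subtracting,

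$$E_1V_m-E_jV_m\ge(2p-1)\Big(\mathrm E_{\mathbf y}[f;\theta_1=\theta_j=0]+\mathrm E_{\mathbf y}[1-f;\theta_1=\theta_j=1]\Big).$$

The probability of $\theta$ at $\mathbf y$ is proportional to $e^{-h\theta_j}$ times its probability at $\mathbf y+\mathbf e_j$. So the bracket is a positive multiple of the left side of (7) at $\mathbf y+\mathbf e_j$, and is nonnegative. ∎

### Proof of Lemma 3

A block that ends at $\pm h$ has likelihood ratio $e^{\pm h}$. Its direction is therefore a binary signal of accuracy $p$, and given its direction, its law does not depend on $\theta$.

Given $\theta$, the block durations of each alternative are i.i.d., with mean $h^2(1+o(1))$ and variance $O(h^4)$. Let $\nu_i(s)$ count the blocks of $Y_i$ that start by $s$. Kolmogorov's inequality gives

$$\sup_{s\le D+1}|h^2\nu_i(s)-s|\to0\quad\text{in probability}. \tag{viii}$$

Let $M=\lceil(D+\varepsilon_h)/h^2\rceil$. Choose $\varepsilon_h\to0$ slowly enough that the errors in (viii) sum to less than $\varepsilon_h$ with probability tending to one. Round the prior log-odds to the nearest lattice point, which changes the payoff of any plan by $O(h)$. Let $v_h$ be the value of this binary problem, and $v$ the Brownian value.

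*Step 1: $v\le\liminf v_h$.* A DM with binary signals can simulate any Brownian strategy. At the start, and whenever the simulated allocation reaches the end of a block of $i$, she buys a signal about $i$. She then privately draws the next block conditional on that direction. This uses $\sum_i\nu_i(T_i(\tau))$ signals. By (viii), this number is at most $M$ with probability tending to one, and $h^2$ times it tends to $\tau$. The claim follows because $u$ is bounded and continuous.

*Step 2: following the leader yields at least $\liminf v_h$.* Take a nonrandomized optimal binary plan that learns only about leaders. Run it on the actual blocks, and keep following its leaders after it stops. This defines a block policy $\mathbf T^h$ and a stopping time $\tau^h$.

By (viii), $\tau^h$ differs from $h^2$ times the number of signals used by $o(1)$ in probability. In particular $(\tau^h-D)^+\to0$. By the proof of Lemma 1, $\mathbf T^h\to\mathbf T^*$. Let $Z(t)$ be the posterior expected utility of the best choice at time $t$ under $\mathbf T^*$. It is bounded and continuous, and the preceding facts give

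$$v_h\le\mathrm E[Z(\tau^h\wedge D)]+o(1).$$

Fix a grid $0<s_1<\dots<s_K=D$. Along a subsequence, $\mathbf 1\{\tau^h\le s_k\}$ converges weakly in $L^2$ to some $q_k$ for each $k<K$. Set $q_K=1$. Then $0\le q_1\le\dots\le q_K$, and by (i), $q_k$ is known at $s_k$ under $\mathbf T^*$.

Draw an independent uniform variable $U$, and let $\tau$ be the first $s_k$ with $q_k\ge U$. By weak convergence, $\mathrm E[Z(\tau)]$ is the limit of the expectation of $Z$ at $\tau^h\wedge D$ rounded up to the grid. The rounding error is at most the expected modulus of continuity of $Z$ at the mesh size. This vanishes as the grid is refined. ∎

### Proof of Lemma 4

First take $n=2$. Suppose that following the leader is optimal at all priors for every $r$ (respectively, every $c$). Let $V(x_1,x_2)$ be the value, rescaled as in (4), and let subscripts denote partial derivatives. Write

$$\sigma(x)=x(1-x),\qquad H(v)=\omega(1-v)+v .$$

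Delay costs $\Lambda H(V)$ per unit of time, where $\Lambda=r(\overline\pi+\kappa)/\Delta\pi$ or $\Lambda=c/\Delta\pi$.

*Preliminaries.* The function $V$ is symmetric and satisfies $g\le V\le1$. It is convex in each variable, being a supremum of functions affine in each variable. So it is locally Lipschitz.

The DM can learn about $i$ until $x_i$ leaves a small interval, and then continue optimally. The resulting payoff $\widehat V\le V$ solves $\frac12\sigma^2\widehat V''=\Lambda H(\widehat V)$ and agrees with $V$ at the endpoints. Shrinking the interval gives, in the sense of distributions,

$$0\le V_{ii}\le2\Lambda H(V)/\sigma(x_i)^2. \tag{ix}$$

Thus $V$ has a locally bounded Laplacian, and is continuously differentiable.

Suppose $x_1>x_2>x_0$ and $V>x_1$. On a small interval around $x_1$ we then have $\widehat V>g$, so no strategy that follows the leader earns more than $\widehat V$. By our supposition, $V=\widehat V$ there. Hence the upper bound in (ix) is an equality for $i=1$ at such points.

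Fix a compact interval $J\subset(\max\{x_0,0\},x^*)$ with nonempty interior. For $z\in J$, the function $V(x_1,z)-x_1$ is convex and nonnegative in $x_1$, and tends to zero as $x_1\to1$. It is positive at $x_1=z$, because $V$ is differentiable and $g$ has a kink there. Let $b(z)>z$ be its first zero in $(z,1]$.

On $(z,b(z))$ we have $V_{11}\ge32\Lambda\omega$, while convexity gives $-1/z\le V_1\le1$. So, uniformly on $J$ as $\Lambda\to\infty$,

$$b(z)-z=O(1/\Lambda),\qquad V(z,z)-z=O(1/\Lambda). \tag{x}$$

Take $\Lambda$ large enough that $b<1$ on $J$. The point $(b(z),z)$ minimizes $V-x_1$, so $V_1=1$ and $V_2=0$ there. Let

$$\gamma(z)=\int_z^{b(z)}\frac{dx}{\sigma(x)}$$

be the lead in log-odds required for adoption.

*Step 1: $\gamma$ is nonincreasing.* Fix $z$, write $b=b(z)$, and let $\varepsilon\downarrow0$. By (ix) with $i=2$,

$$V(b,z+\varepsilon)-b\le(1+o(1))\,\Lambda H(b)\,\varepsilon^2/\sigma(z)^2 .$$

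If $b(z+\varepsilon)=b+\zeta$ with $\zeta>0$, the left side equals

$$\int_b^{b+\zeta}(x-b)\,V_{11}(x,z+\varepsilon)\,dx .$$

The lower bound on $V_{11}$ gives $\zeta=O(\varepsilon)$. The integral is therefore $(1+o(1))\Lambda H(b)\zeta^2/\sigma(b)^2$, and so

$$\zeta/\sigma(b)\le(1+o(1))\,\varepsilon/\sigma(z).$$

Thus the upper right Dini derivative of $\gamma$ is nonpositive everywhere. Also, $\gamma$ is lower semicontinuous because $\{V=x_1\}$ is closed. These two properties imply that $\gamma$ is nonincreasing.

*Step 2: a contradiction.* Let $R(z)=H(z)/\sigma(z)=\omega/z+1/(1-z)$. By symmetry and (x),

$$\frac{d}{dz}[V(z,z)-z]=1-2\int_z^{b(z)}V_{11}(x,z)\,dx=1-4\Lambda\gamma(z)R(z)+O(1/\Lambda).$$

By (x) again, the average of $4\Lambda\gamma R$ over any fixed subinterval of $J$ tends to 1 as $\Lambda\to\infty$.

Take two disjoint closed subintervals $J_1<J_2$ of positive length. The function $R$ is strictly decreasing on $(0,x^*)$. By Step 1, the ratio of the two averages is at least $\min_{J_1}R/\max_{J_2}R>1$ for every large $\Lambda$. This is a contradiction.

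*More alternatives.* Take a two-alternative example with a strict loss, and add $n-2$ alternatives with belief $\varepsilon$. The unrestricted value does not fall. Under $\mathbf T^*$, the new alternatives are irrelevant until the highest belief reaches $\varepsilon$. For each fixed $t$, the probability that this happens by $t$ vanishes as $\varepsilon\to0$.

Truncating a nearly optimal stopping rule at $t$ loses $O(e^{-rt})$ under discounting. With a linear cost it loses $O(1/t)$, because $\mathrm E[\tau]$ is bounded. Both bounds are uniform in $\varepsilon$. Hence the strict loss persists for small $\varepsilon$. ∎

### Proof of Theorem 1

For $\omega>0$, direct calculation gives $\pi^*(\kappa)=\underline\pi+\Delta\pi\,x^*$. Necessity is then Lemma 4.

For sufficiency, first let $D<\infty$. If $\omega=0$ or $x_0>x^*$, then (6) holds for all small $h$, and Proposition 1 and Lemma 3 apply. The case $x_0=x^*$ follows because the restricted and unrestricted values are both 1-Lipschitz in $\pi_0$.

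If $D=\infty$, the payoff of any strategy is the limit of the payoffs of its truncations, by bounded and monotone convergence. So the finite-deadline result applies. ∎

### Proofs of Theorems 2 and 3

We use two published results.

- The randomized stopping times of a right-continuous filtration, with values in $[0,\infty]$, form a convex set $\mathscr R$. It is compact in a topology that makes $\tau\mapsto\mathrm E[Z(\tau)]$ continuous for every bounded process $Z$ with continuous paths on $[0,\infty]$ (Baxter and Chacon 1977).
- Let $\mathscr R$ be compact and convex, and $\mathscr W$ convex. Let $\Psi:\mathscr R\times\mathscr W\to\mathbb R$ be affine in each argument and continuous in the first. Then $\max_{\mathscr R}\inf_{\mathscr W}\Psi=\inf_{\mathscr W}\max_{\mathscr R}\Psi$ (Fan 1953).

We apply them to the information generated by $\mathbf T^*$. Beliefs are bounded martingales, so they extend continuously to $t=\infty$.

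*Theorem 2.* Let $Z(t)$ be the expected payoff of the best choice at $t$ under $\mathbf T^*$. For $\lambda>0$ and a bounded cumulative cost $C$, set

$$\Psi(\tau';\lambda,C)=\lambda\big(\mathrm E[Z(\tau')]-\mathrm E[\pi_d]\big)+\mathrm E[C(\tau)]-\mathrm E[C(\tau')].$$

Theorem 1, applied to the cost $C/\lambda$, gives $\max_{\tau'}\Psi\ge0$. So a single $\tau^*$ makes $\Psi\ge0$ for all $(\lambda,C)$.

Taking $C=0$ gives the payoff comparison. Letting $\lambda\to0$ gives $\mathrm E[C(\tau^*)]\le\mathrm E[C(\tau)]$ for all such $C$. This is the stochastic ordering, and it implies that $\tau^*$ is finite.

Conversely, the stated dominance would make following the leader optimal for every linear cost. Lemma 4 rules this out below the arithmetic mean. ∎

*Theorem 3.* For $k=0,\dots,n$, let $a_k$ and $b_k$ be nonnegative, continuous, nonincreasing functions of time with compact support. Give utility $a_N(t)$ to adopting a good alternative at $t$, utility $-b_N(t)$ to adopting a bad one, and utility 0 to the outside option. We first verify the hypothesis of Lemma 3, with $D$ beyond all the supports.

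Among the alternatives, it is best to adopt a leader. To see this, suppose $y_1\ge y_j$. Exchanging coordinates 1 and $j$ of a type vector with $\theta_1=1$ and $\theta_j=0$ preserves $N$ and does not raise its probability.

Hence the binary value $V_m$ is the larger of the payoff from adopting a leader and $F_m$, where $F_M=0$ and $F_m=\max_kE_kV_{m+1}\ge0$. We prove (v) by backward induction. Let 1 lead and let $y_j<y_1$.

- If $V_m=F_m$ at both points $\mathbf y\pm\mathbf e_j$, use (vii). For $m=M$, use $V_M\ge0$.
- If adopting 1 is optimal at both points, the DM earns the same by learning about 1 and then adopting it regardless of the signal.
- Otherwise she adopts 1 after one signal and follows some other plan after the other. Let $\chi(\theta)$ be the expected gain of that plan over adopting 1 at date $m$, given $\theta$.

In the last case, the assumptions on $a_k$ and $b_k$ give $\chi\le0$ when $\theta_1=1$ and $\chi\ge0$ when $\theta_1=0$. Given $\theta$, the plan is used with probability $p$ or $1-p$. Suppose she instead learns about 1, and uses the plan only after bad news. It is then used with probability $1-p$ when $\theta_1=1$ and $p$ when $\theta_1=0$. This is weakly better for every $\theta$, so (v) holds.

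By Lemma 3, following the leader is optimal for each such utility. The choice of the outside option can be replaced by $\tau'=\infty$.

Let $\Psi(\tau';a,b)$ be the expected utility of adopting the leader at $\tau'$ under $\mathbf T^*$, minus that of the given strategy. It is linear in $(a,b)$. It is continuous in $\tau'$, since the posterior utility of adopting the leader is a maximum of continuous processes. The minimax theorem gives one $\tau^*$ with $\Psi\ge0$ for all $(a,b)$.

Finally, let a single one of the functions $a_k,b_k$ decrease to the indicator of $[0,t]$, and set the others to zero. This gives each of the claimed inequalities. ∎

### Proof of Corollary 1

Conditional on $N$, prior (8) coincides with the independent prior with log-odds $\mathbf y$. Averaging Theorem 3 over $N$ therefore gives the same inequalities for the unconditional adoption probabilities $G$ and $B$.

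In case (a), the payoff is $\overline\pi\int\rho\,dG+\underline\pi\int\rho\,dB$, with $\rho$ nonnegative and nonincreasing. In case (b), we may assume $\pi_0\ge\underline\pi$, and the payoff is

$$\pi_0+(\overline\pi-\pi_0)G(D)-(\pi_0-\underline\pi)B(D).$$

Both expressions weakly increase when $G$ rises and $B$ falls pointwise. If nothing has been adopted by $D$, the DM takes the outside option. If $D=\infty$, truncate and pass to the limit. ∎

### Proof of Proposition 2

The proof of Lemma 2 applies with the map $\Gamma_m$ chosen at each node. In the proof of Proposition 1, Step 1 and Case 2 are unchanged. In Case 1, the maximum of $x_0$ and the finitely many maps $\Gamma_m(F)$ is a constant plus a nonnegative combination of terms $(F-a)^+$. Inequality (vi) applies to each of them. ∎

### Proof of Proposition 3

Take any utility that depends on $N$ and on the number of good alternatives adopted, and is nondecreasing in the latter. By the exchange of coordinates used for Theorem 3, it is optimal to adopt the top $k$ at date $M$.

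Let $i$ have the $k$th highest belief. We show that $E_iV_m\ge E_jV_m$ for all $m$ and $j$. Ties give equality, so let $y_j\ne y_i$. One signal about $j$ leaves a top-$k$ set optimal, and leaves $y_i$ the $k$th highest value. The first fact gives $E_jV_M=V_M\le E_iV_M$. For $m<M$, the second fact and backward induction give

$$E_jV_m=E_jE_iV_{m+1}=E_iE_jV_{m+1}\le E_iV_m .$$

The rule is thus optimal for all these utilities at once. It remains to take the indicator that $N$ has a given value and that at least a given number of good alternatives are adopted. ∎

## References

David Austen-Smith and César Martinelli. Optimal exploration. Working paper, 2018.

John R. Baxter and Rafael V. Chacon. Compactness of stopping times. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 40:169–181, 1977.

Erhan Bayraktar and Ross Kravitz. Quickest search over Brownian channels. *Stochastics*, 86, 2014. arXiv:1201.1662.

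Donald A. Berry and Bert Fristedt. *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, 1985.

David A. Castañón. Optimal search strategies in dynamic hypothesis testing. *IEEE Transactions on Systems, Man, and Cybernetics*, 25(7):1130–1138, 1995.

Laura Doval. Whether or not to open Pandora's box. *Journal of Economic Theory*, 175:127–158, 2018.

Philip A. Ernst, L. C. G. Rogers, and Quan Zhou. When is it best to follow the leader? *Stochastic Processes and their Applications*, 130, 2020.

Ky Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1):42–47, 1953.

Drew Fudenberg, Philipp Strack, and Tomasz Strzalecki. Speed, accuracy, and the optimal timing of choices. *American Economic Review*, 108(12):3651–3684, 2018.

John C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41:148–164, 1979.

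Kevin D. Glazebrook. Stoppable families of alternative bandit processes. *Journal of Applied Probability*, 16:843–854, 1979.

Michael N. Katehakis, Sheldon M. Ross, and Tianchi Zhao. Finding a population having the better distribution: Theory and sequential search. arXiv:2612.41060, 2026.

T. Tony Ke and J. Miguel Villas-Boas. Optimal learning before choice. *Journal of Economic Theory*, 180:383–437, 2019. Working paper version, June 2017.

Annie Liang, Xiaosheng Mu, and Vasilis Syrgkanis. Dynamically aggregating diverse information. *Econometrica*, 90(1):47–80, 2022.

Avi Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *The Annals of Probability*, 15(4):1527–1556, 1987.

Giuseppe Moscarini and Lones Smith. The optimal level of experimentation. *Econometrica*, 69(6):1629–1644, 2001.

Edward C. Posner and Howard Rumsey. Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Transactions on Information Theory*, 12(2):248–255, 1966.

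Abraham Wald and Jacob Wolfowitz. Optimum character of the sequential probability ratio test. *The Annals of Mathematical Statistics*, 19(3):326–339, 1948.

Martin L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.

*The Brownian scanning problem over a fixed horizon.* Preprint, arXiv:2612.07553.

*Yes, follow the leader! On optimal Gaussian scanning.* Preprint, arXiv:2612.45534.

*The price of batching in top-k selection.* Preprint, arXiv:2612.48209.
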